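# Sharp Error Thresholds for Inference-Aware Meta-Alignment with Many Rewards via Concave Envelopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference-aware meta-alignment (IAMA) trains one base policy that an inference-time procedure then adapts to each of $m$ rewards. Its known convergence guarantees require a concave objective, as arises for best-of-$N$ (BoN) sampling. We determine what is achievable without concavity. We consider weighted-sum objectives, procedures whose value $\Phi$ is Lipschitz in the reward distribution, and algorithms that access the rewards through an oracle for ordinary reward maximization.

Let $\gamma$ be the largest gap between $\Phi$ and its concave envelope. Error $\gamma+\epsilon$ is attainable with $O(\epsilon^{-2})$ queries. Error $\gamma-\epsilon$ requires $\exp((\epsilon-o(1))/\beta)$ queries in the worst case, as the KL coefficient $\beta\to0$ with $\beta m\to\infty$. We also identify the exact threshold for $\beta=0$ and $m\to\infty$.

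For Soft BoN modeled as exponential tilting at temperature $\tau$, the two thresholds coincide. They are positive for every $\tau$ and equal $1-3\tau\log(1/\tau)+O(\tau)$ as $\tau\to0$, for rewards in $[0,1]$. For Soft BoN with $N$ candidates, they vanish exactly when $N\le2$.

## 1 Introduction

A deployed language model serves users whose criteria conflict. Inference-time procedures such as BoN let each user steer a shared model with their own reward. Takakura et al. (2026) formalized the training of this shared model as IAMA. Their objective is non-linear in the policy, and they optimize it with non-linear GRPO, a form of mirror descent over probability measures. They prove linear convergence for concave, smooth objectives and verify both properties for BoN-type procedures.

Other procedures fall outside this theory. Takakura et al. observe that their method can still be run for Soft BoN and Worst-of-$N$, and they use Soft BoN in an experiment. One might hope that concavity is only a convenience of the analysis. For example, the unregularized Soft BoN value of a single reward is a ratio of linear functions, so it has no spurious local maxima. This raises the following question:

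*Which inference-time procedures can be meta-aligned efficiently, and how close to optimal can training get for the others?*

We answer it in a query model that gives the learner an exact solver for standard RL problems. Our results are as follows.

- **An exact threshold under KL regularization.** For any Lipschitz procedure, let $\beta\to0$ and $\beta m\to\infty$. The best worst-case error attainable with $e^{o(1/\beta)}$ queries tends to the envelope gap $\gamma$ (Theorems 4.1 and 5.2). A polynomial query bound for arbitrary accuracy therefore exists if and only if the procedure is concave.
- **An exact threshold without regularization.** For $\beta=0$ and $e^{o(m)}$ queries, the threshold is an explicitly defined $\gamma_0\le\gamma$ (Theorems 4.1 and 5.3). It vanishes exactly when the procedure is concave or never improves on a single sample (Proposition 3.1).
- **The thresholds for Soft BoN.** We compute both thresholds for exponential tilting, and show that sampled Soft BoN is concave exactly when $N\le2$ (Theorems 5.6 and 5.7). We also give a three-response example on which non-linear GRPO does worse than the threshold (Proposition 5.8).

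### 1.1 Other Related Work

**Inference-aware alignment.** Balashankar et al. (2025) and Chow et al. (2025) train for an inference-time procedure with one reward. Verdun et al. (2025) introduced Soft BoN and bounded its distance from exponential tilting. Moitra et al. (2026) use tilted sampling as a primitive for diffusion alignment. Their rewards are non-linear in the sample, but their reward term is linear in the policy. We know of no earlier lower bound for IAMA.

**Optimization over probability measures.** Aguirre and Ostrovskii (2026) rule out acceleration for entropy-smooth convex problems in high dimension. That concerns the rate of convergence, whereas we study the attainable limit. The distance to an envelope is a classical bound on duality gaps (Aubin and Ekeland, 1976; Udell and Boyd, 2016). Our upper bound applies a standard primal–dual scheme (Zinkevich, 2003; Agrawal and Devanur, 2015; Zahavy et al., 2021) to the envelope. The main new statement is that this relaxation cannot be beaten.

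**From relaxation gaps to hardness.** Turning a relaxation gap into a matching hardness result follows the pattern of Raghavendra (2008) and Vondrák (2013). Our instances combine the splitting of distributions of Aumann and Maschler (1995) with a planted mixture like that of Feldman et al. (2017). The analysis uses the double counting of Gärtner and Welzl (2001) and the sparsification argument of Lipton et al. (2003).

## 2 Problem Settings

We fix one context, a finite response set $\mathcal Y$, and a full-support reference policy $\pi_{\rm ref}$. The rewards are $\mathbf r=(r_1,\dots,r_m):\mathcal Y\to[0,1]^m$, and $\pi_{r_i}$ is the law of $r_i(y)$ for $y\sim\pi$. Let $\mathcal M$ be the set of probability measures on $[0,1]$, with the 1-Wasserstein distance $W$. Write $\langle\phi,\nu\rangle=\int\phi\,d\nu$.

**Inference-time alignment.** We describe a procedure by its value $\Phi(\nu)$ when the base policy has reward law $\nu$.

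**Assumption 2.1.** The functional $\Phi:\mathcal M\to[0,1]$ is $G$-Lipschitz with respect to $W$, for some $G\ge1$.

This assumption holds throughout, and $\Phi$ is fixed in all query-complexity asymptotics. Let $\sigma_1,\sigma_2,\dots$ be independent draws from $\nu$, and put $\lambda=1/\tau$. BoN has value $\mathbb E\max_{j\le N}\sigma_j$. Soft BoN has two forms:

$$
\Phi_\tau(\nu)=\frac{\mathbb E[\sigma_1e^{\lambda\sigma_1}]}{\mathbb E[e^{\lambda\sigma_1}]},
\qquad
\Phi_{N,\tau}(\nu)=\mathbb E\left[\frac{\sum_{j\le N}\sigma_je^{\lambda\sigma_j}}{\sum_{j\le N}e^{\lambda\sigma_j}}\right].
$$

The first is the exponential tilt used by Takakura et al. The second is the sampler of Verdun et al. All three satisfy Assumption 2.1 (Appendix D.6).

**Training-time alignment.** For a probability vector $w$ and $\beta\ge0$, the IAMA objective is

$$
\mathcal R[\pi]=R[\pi]-\beta\,\mathrm{KL}[\pi\mid\pi_{\rm ref}],
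\qquad
R[\pi]=\sum_{i=1}^m w_i\Phi(\pi_{r_i}).
$$

Its maximum is denoted by $\mathcal R^*$.

**Training algorithms.** An algorithm knows everything except $\mathbf r$, may randomize, and has unlimited computation. A *query* is a measurable function $\psi:\mathcal Y\times[0,1]^m\to\mathbb R$. The oracle returns a maximizer $y$ of $\psi(y,\mathbf r(y))$, together with $\mathbf r(y)$. Ties are broken by a fixed order.

One query can read the rewards of any chosen response. One query can also sample from any policy proportional to $\pi_{\rm ref}(y)e^{\psi(y,\mathbf r(y))}$, by adding $\log\pi_{\rm ref}(y)$ and independent Gumbel noise to $\psi$. In other words, it solves a standard KL-regularized RL problem exactly and returns one rollout.

A *$T$-query algorithm* first trains and then generates one response using fresh randomness, with at most $T$ queries in total. Its learned policy $\hat\pi$ is the law of that response, conditional on the rewards and on the training phase. Define

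$$
\mathcal E(T,m,\beta)=\sup_{\mathcal Y,\pi_{\rm ref},w}\ \inf_{\text{algorithms}}\ \sup_{\mathbf r}\ \bigl(\mathcal R^*-\mathbb E\,\mathcal R[\hat\pi]\bigr).
$$

The model includes every method that evaluates black-box rewards on at most $T$ responses. It also includes sampled non-linear GRPO with exact proximal steps, started at $\pi_{\rm ref}$. Each of its iterates is a tilt of the above form, so $K$ iterations with group size $M$ use $KM+1$ queries.

## 3 Framework: Envelope Gaps

A *splitting* of $\nu$ is a representation $\nu=\sum_jq_j\nu_j$ as a finite mixture. The concave envelope and its gap are

$$
\bar\Phi(\nu)=\sup_{\text{splittings of }\nu}\ \sum_jq_j\Phi(\nu_j),
\qquad
\gamma=\max_{\nu\in\mathcal M}\bigl(\bar\Phi(\nu)-\Phi(\nu)\bigr).
$$

When $\beta=0$, a learner may also replace a policy by a weighted sample of its responses at no cost. For a finite probability vector $a$, this gives the value

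$$
\Psi_a(\nu)=\mathbb E\,\Phi\Bigl(\sum_ja_j\delta_{\sigma_j}\Bigr).
$$

The same $a$ must serve every reward, which leads to a second gap:

$$
\gamma_0=\sup_\Lambda\ \inf_a\ \mathbb E_{\nu\sim\Lambda}\bigl[\bar\Phi(\nu)-\Psi_a(\nu)\bigr].
$$

Here $\Lambda$ ranges over finitely supported distributions on $\mathcal M$.

Let $\ell(\nu)=\int\Phi(\delta_\sigma)\,d\nu(\sigma)$. If $\Phi$ is the expected reward of a selected response, then $\ell$ is the expected reward of a single sample.

**Proposition 3.1.** *We have $0\le\gamma_0\le\gamma$. Moreover:*

1. *$\gamma=0$ if and only if $\Phi$ is concave.*
2. *$\gamma_0=0$ if and only if $\Phi$ is concave or $\Phi\le\ell$ everywhere.*

See Appendix B for the proof.

### 3.1 A Simple Example

Consider majority voting among three answers. Its value is $3x^2-2x^3$, where $x$ is the mean reward. Let the binary rewards of each response be independently equal to one with probability $1/4$. The reference policy then has value about $5/32$.

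Now hide a rare set of responses, together with a random third of the reward functions. On the hidden responses, those rewards equal one with probability $3/4$, and the other rewards are zero. The uniform policy on the hidden set has value about $\frac13\cdot\frac{27}{32}=\frac9{32}$. The gain is $1/8$, which equals $\gamma$ for this procedure.

A single hidden response has exactly the same distribution as an ordinary one. The hidden responses are valuable only because they agree about which rewards to serve. An oracle that scores responses one at a time cannot look for this agreement until it has found one of them.

## 4 Method: Envelope Descent

Let $\mathcal A$ be the set of $G$-Lipschitz functions $\phi$ on $[0,1]$ such that

$$
-G\le\phi(0)\le1+G,
\qquad
\langle\phi,\nu\rangle\ge\Phi(\nu)\quad\text{for all }\nu\in\mathcal M.
$$

Non-linear GRPO transforms each reward by a first variation of $\Phi$. We instead use a member of $\mathcal A$, which bounds $\Phi$ from above globally. Let $\Pi_{\mathcal A}$ be the projection onto this closed convex set in the Hilbert norm $\|\phi\|^2=\phi(0)^2+\int_0^1\phi'(x)^2dx$.

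**Algorithm 1 (Envelope descent).**

1. Set $\eta=G/\sqrt T$, and set $\phi_{i,1}\equiv1$ for every $i$.
2. For $t=1,\dots,T$:
   - Form the reward $\tilde r_t(y)=\sum_iw_i\phi_{i,t}(r_i(y))$.
   - With one query, draw $y_t$ from a maximizer $\pi_t$ of $\mathbb E_\pi\tilde r_t-\beta\,\mathrm{KL}[\pi\mid\pi_{\rm ref}]$. If $\beta=0$, take $\pi_t$ to be a point mass.
   - Update $\phi_{i,t+1}=\Pi_{\mathcal A}\bigl(\phi_{i,t}-\eta\,(1+\min\{\cdot,r_i(y_t)\})\bigr)$.
3. If $\beta>0$, return $\bar\pi=\frac1T\sum_t\pi_t$. If $\beta=0$, return a maximizer of $R$ among policies supported on $y_1,\dots,y_T$.

**Theorem 4.1.** *For all $m,T\ge1$ and $\beta\ge0$, Algorithm 1 gives*

$$
\mathcal E(T+1,m,\beta)\le\gamma+\frac{4G}{\sqrt T},
\qquad
\mathcal E(T,m,0)\le\gamma_0+\frac{4G}{\sqrt T}.
$$

See Appendix C for the proof. The theorem counts queries only, and does not bound the cost of the projections or of the final maximization.

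## 5 Lower Bound Analysis

We extend the example of Section 3.1 to every $\Phi$. Fix $n\ge1$, $p\in(0,1)$, and laws $\nu_1,\dots,\nu_m$ with splittings $\nu_i=\sum_jq_{ij}\nu_{ij}$. Take $\mathcal Y=\{1,\dots,n\}$, with $\pi_{\rm ref}$ and $w$ uniform. Draw the following independently:

- a *null table* $\mathbf r^0$, whose rows $\mathbf r^0(y)$ are i.i.d. from $P_0=\bigotimes_i\nu_i$;
- a set $S$ that contains each response independently with probability $p$;
- independent labels $\theta_i$ with $\Pr(\theta_i=j)=q_{ij}$.

The *planted table* $\mathbf r$ agrees with $\mathbf r^0$ outside $S$. Given the labels, its rows in $S$ are fresh independent draws from $\bigotimes_i\nu_{i\theta_i}$. We write $R^0,\mathcal R^0$ for the objectives of the null table and $R,\mathcal R$ for those of the planted table.

**Lemma 5.1.** *Every $T$-query algorithm run on the planted table satisfies*

$$
\mathbb E\,\mathcal R[\hat\pi]\le\mathbb E\max_\pi\mathcal R^0[\pi]+G(T+1)\frac p{1-p}.
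$$

See Appendix D.1 for the proof.

### 5.1 Lower Bound with KL Regularization

**Theorem 5.2.** *For all $\beta>0$ and $m,T\ge1$,*

$$
\mathcal E(T,m,\beta)\ \ge\ \gamma-\beta\left[1+\log\Bigl(1+\frac{G(T+1)}\beta\Bigr)\right]-\frac{G^2}{8\beta m}.
$$

See Appendix D.2 for the proof. In particular, when $\beta\to0$ and $\beta m\to\infty$, error $\gamma-\epsilon$ requires $T\ge\exp((\epsilon-o(1))/\beta)$.

### 5.2 Lower Bound with Weak or No Regularization

The next bound needs no relation between $m$ and $\beta$.

**Theorem 5.3.** *For every $\epsilon>0$ there are $c,s_0>0$, depending only on $\Phi$ and $\epsilon$, with the following property. Let $\beta\ge0$ and $s=\min\{m,1/\beta\}$, where $1/0=\infty$. If $s\ge s_0$ and $T\le e^{cs}$, then*

$$
\mathcal E(T,m,\beta)\ge\gamma_0-\epsilon.
$$

See Appendix D.3 for the proof.

**Corollary 5.4.** *Let $T\to\infty$.*

1. *If $\beta m\to\infty$ and $\beta\log T\to0$, then $\mathcal E(T,m,\beta)\to\gamma$.*
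2. *If $\log T=o(m)$, then $\mathcal E(T,m,0)\to\gamma_0$.*

This follows by combining the two lower bounds with Theorem 4.1.

Taking $m=\lceil\beta^{-2}\rceil$ and using Proposition 3.1 gives a dichotomy. Error $\epsilon$ is attainable on all instances with $\mathrm{poly}(m,1/\beta,1/\epsilon)$ queries if and only if $\Phi$ is concave. Thus no change of algorithm within this model removes the concavity assumption of Takakura et al. For $\beta=0$, a $\mathrm{poly}(m,1/\epsilon)$ bound exists if and only if $\Phi$ is concave or $\Phi\le\ell$.

**Remark 5.5.** For $\beta=0$, the exponent has the right order. Partition $[0,1]^m$ into $\lceil G/\epsilon\rceil^m$ equal cells, query the indicator of each, and optimize over the responses found. Moving each response to the representative of its cell changes $R$ by at most $\epsilon$. Hence any fixed error in $(0,\gamma_0)$ has query complexity $e^{\Theta(m)}$.

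### 5.3 Properties of Soft BoN Objectives

**Theorem 5.6.** *Let $\lambda=1/\tau$, $\kappa=1-e^{-\lambda}$, and $h=\lambda/\kappa-1-\log(\lambda/\kappa)$. For $\Phi_\tau$,*

$$
\gamma_0=\gamma=\gamma(\tau):=\tau\max_{0\le x\le h}\ x\tanh\frac{h-x}4 .
$$

*This is positive for every $\tau>0$, and $\gamma(\tau)=1-3\tau\log(1/\tau)+O(\tau)$ as $\tau\to0$.*

**Theorem 5.7.** *For every $\tau>0$, the functional $\Phi_{N,\tau}$ is concave if and only if $N\le2$. For $N\ge3$, it has $\gamma_0>0$. For fixed $\tau$, both of its gaps tend to $\gamma(\tau)$ as $N\to\infty$.*

See Appendices D.4 and D.5 for the proofs.

Hard BoN has threshold zero for every $N$. In contrast, the threshold for low-temperature tilting is almost the whole reward range. Already $\gamma(0.1)\approx0.236$.

Two qualifications apply. Our Lipschitz bound for $\Phi_\tau$ is exponential in $1/\tau$, so the lower bounds need many rewards at low temperature. Also, Theorem 5.7 gives no numerical estimate of the gaps for small $N\ge3$.

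The table collects these and other examples (see Appendix D.6).

| Procedure | $\gamma$ | $\gamma_0$ |
|---|---|---|
| BoN | $0$ | $0$ |
| Soft BoN, $N\le2$ | $0$ | $0$ |
| Soft BoN, $N\ge3$ | positive | positive |
| Exponential tilting | $\gamma(\tau)$ | $\gamma(\tau)$ |
| Worst-of-$N$ | $\max_{x\in[0,1]}(x-x^N)$ | $0$ |
| Majority of three | $1/8$ | positive |

### 5.4 Comparison with Non-linear GRPO

Non-linear GRPO with exact first variations is not a finite-query algorithm, so we treat it separately. It can miss the threshold even with one reward.

**Proposition 5.8.** *Let $\Phi=\Phi_\tau$, $0<b_0<b_1<1$, and $\epsilon>0$. For every sufficiently small $\beta>0$, there is an instance with one reward and three responses on which the following holds. Exact non-linear GRPO, started at $\pi_{\rm ref}$ with any positive step sizes, satisfies*

$$
\mathcal R^*-\mathcal R[\pi_t]\ \ge\ b_1-b_0-\frac{b_1(1-b_0)}{1-b_1}e^{-b_0/\tau}-\epsilon
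\qquad\text{for all }t.
$$

See Appendix D.7 for the proof. Two of the three responses have reference probability exponentially small in $1/\beta$.

For $\tau=0.1$, the choice $(b_0,b_1)=(0.38,0.88)$ gives error above $0.39$, compared with $\gamma(0.1)\approx0.236$. For small $\tau$, the choice $b_0=2\tau\log(1/\tau)$, $b_1=1-\tau$, $\epsilon=\tau$ gives error at least $1-2\tau\log(1/\tau)-3\tau$. This also exceeds $\gamma(\tau)$.

## 6 Conclusion

We determined the worst-case error of weighted-sum IAMA with many rewards and subexponentially many oracle queries. For every Lipschitz procedure, it is $\gamma$ when $1/m\ll\beta\ll1$ and $\gamma_0$ when $\beta=0$. Optimizing the concave envelope attains both values, with a final reweighting in the second case. It remains open how the threshold moves from $\gamma_0$ to $\gamma$ when $\beta m$ is of constant order, and which structural assumptions on the rewards allow smaller error.

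## A Auxiliary Lemmas

**Lemma A.1.** *The functional $\bar\Phi$ is concave and $G$-Lipschitz, and $\bar\Phi(\nu)=\min_{\phi\in\mathcal A}\langle\phi,\nu\rangle$.*

*Proof.* A mixture of splittings is a splitting, which gives concavity.

Let $K$ be the Markov kernel of an optimal coupling from $\nu$ to $\nu'$. A splitting $\nu=\sum_jq_j\nu_j$ induces the splitting $\nu'=\sum_jq_j\nu_jK$, and $\sum_jq_jW(\nu_j,\nu_jK)\le W(\nu,\nu')$. Thus $\bar\Phi(\nu')\ge\bar\Phi(\nu)-GW(\nu,\nu')$, which proves the Lipschitz bound.

Let $\mathcal B$ be the set of $G$-Lipschitz functions vanishing at zero. It is convex and compact in the uniform norm. Sion's minimax theorem and Kantorovich–Rubinstein duality give

$$
\min_{\phi\in\mathcal B}\max_{\mu\in\mathcal M}\bigl[\bar\Phi(\mu)+\langle\phi,\nu-\mu\rangle\bigr]
=\max_{\mu\in\mathcal M}\bigl[\bar\Phi(\mu)-GW(\mu,\nu)\bigr]=\bar\Phi(\nu).
$$

Take a minimizer $\phi$ and add a constant so that $\langle\phi,\nu\rangle=\bar\Phi(\nu)\in[0,1]$. Then $\phi(0)\in[-G,1+G]$, and $\langle\phi,\mu\rangle\ge\bar\Phi(\mu)$ for all $\mu$. Hence $\phi\in\mathcal A$. Conversely, every member of $\mathcal A$ bounds the value of every splitting from above. ∎

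In particular, Jensen's inequality holds for $\bar\Phi$, and so $\Psi_a\le\bar\Phi$.

**Lemma A.2.** *Let $a$ be a fixed probability vector. Let $(\sigma_j)$ be an adapted sequence in $[0,1]$, and let $\nu_j$ be the conditional law of $\sigma_j$ given the past. Then*

$$
\mathbb E\,W\Bigl(\sum_ja_j\delta_{\sigma_j},\ \sum_ja_j\nu_j\Bigr)\le\frac{\|a\|_2}2.
$$

*Proof.* The distance $W$ is the integral over $[0,1]$ of the absolute difference of distribution functions. At each point, this difference is a sum of martingale differences with total variance at most $\|a\|_2^2/4$. Apply Cauchy–Schwarz and integrate. ∎

## B Proof of Proposition 3.1

Since $\Psi_a\le\bar\Phi$, we have $\gamma_0\ge0$. By Lemma A.2,

$$
|\Psi_a-\Phi|\le G\|a\|_2/2. \tag{1}
$$

Long uniform vectors $a$ therefore give $\gamma_0\le\gamma$. Part 1 follows from the definition and the concavity of $\bar\Phi$.

If $\Phi\le\ell$, then $\bar\Phi\le\ell=\Psi_{(1)}$, so $\gamma_0=0$. It remains to prove $\gamma_0>0$ when $\gamma>0$ and $\Phi(\mu_0)>\ell(\mu_0)$ for some $\mu_0$.

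Let $\nu_1$ attain $\gamma$, and put $\alpha=(\gamma/G)^2\in(0,1]$. For $t\in[0,1]$, define

$$
J_\nu(t)=\mathbb E_{\sigma\sim\nu}\,\bar\Phi\bigl(t\delta_\sigma+(1-t)\nu\bigr).
$$

This is concave in $t$ and, by Jensen's inequality, maximal at $t=0$. It is therefore non-increasing.

We claim that some $\nu_2$ has $\Delta:=\bar\Phi(\nu_2)-J_{\nu_2}(\alpha)>0$. Suppose not. Starting from $\mu_0$, draw $\sigma_t\sim\mu_t$ and set $\mu_{t+1}=\alpha\delta_{\sigma_t}+(1-\alpha)\mu_t$. Then $\mathbb E(\bar\Phi-\ell)(\mu_t)$ is a positive constant.

The mean $x_t$ of $\mu_t$ is a martingale in $[0,1]$, and its increments have conditional variance $\alpha^2\mathrm{Var}(\mu_t)$. Hence $\sum_t\mathbb E\,\mathrm{Var}(\mu_t)<\infty$, and so $\mathbb E\,W(\mu_t,\delta_{x_t})\to0$. But $\bar\Phi-\ell$ is $2G$-Lipschitz and vanishes at point masses. This is a contradiction, and the claim follows.

Now take any $a$.

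- If $\max_ja_j\le\alpha$, then $\|a\|_2\le\gamma/G$. By (1), $\bar\Phi(\nu_1)-\Psi_a(\nu_1)\ge\gamma/2$.
- If some $a_j>\alpha$, Jensen's inequality conditional on $\sigma_j$ gives $\Psi_a(\nu_2)\le J_{\nu_2}(a_j)\le\bar\Phi(\nu_2)-\Delta$.

Giving $\nu_1$ and $\nu_2$ equal weight in $\Lambda$ yields $\gamma_0\ge\frac12\min\{\gamma/2,\Delta\}>0$. ∎

## C Proof of Theorem 4.1

Write $\bar R[\pi]=\sum_iw_i\bar\Phi(\pi_{r_i})$ and $\bar\pi=\frac1T\sum_t\pi_t$. Since $\phi_{i,t}\in\mathcal A$, we have $\mathbb E_\pi\tilde r_t\ge R[\pi]$ for every $\pi$. The choice of $\pi_t$ then gives

$$
\mathbb E_{\pi_t}\tilde r_t-\beta\,\mathrm{KL}[\pi_t\mid\pi_{\rm ref}]\ge\mathcal R^*.
$$

Averaging over $t$ and using the convexity of KL, we obtain

$$
\mathcal R^*\le\mathbb E\Bigl[\frac1T\sum_t\tilde r_t(y_t)-\beta\,\mathrm{KL}[\bar\pi\mid\pi_{\rm ref}]\Bigr]. \tag{2}
$$

Fix $i$ and put $\sigma_t=r_i(y_t)$. In our Hilbert space, the function $1+\min\{\cdot,\sigma\}$ represents evaluation at $\sigma$ and has squared norm at most $2$. Projection is non-expansive, so every $\phi\in\mathcal A$ satisfies

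$$
\|\phi_{i,t+1}-\phi\|^2\le\|\phi_{i,t}-\phi\|^2-2\eta\bigl(\phi_{i,t}(\sigma_t)-\phi(\sigma_t)\bigr)+2\eta^2.
$$

Also $\|\phi_{i,1}-\phi\|^2\le(1+G)^2+G^2\le5G^2$. Sum over $t$, minimize over $\phi$, and apply Lemma A.1 to get

$$
\frac1T\sum_t\phi_{i,t}(\sigma_t)\le\bar\Phi\Bigl(\frac1T\sum_t\delta_{\sigma_t}\Bigr)+\frac{7G}{2\sqrt T}.
$$

By Lemma A.2, replacing the empirical measure by $\bar\pi_{r_i}$ costs at most $G/(2\sqrt T)$ in expectation. Substituting into (2) gives

$$
\mathbb E\bigl[\bar R[\bar\pi]-\beta\,\mathrm{KL}[\bar\pi\mid\pi_{\rm ref}]\bigr]\ge\mathcal R^*-\frac{4G}{\sqrt T}. \tag{3}
$$

For $\beta>0$, the first bound follows from $R\ge\bar R-\gamma$. Generating from $\bar\pi$ takes one further query.

For $\beta=0$, the policy $\bar\pi$ is supported on $y_1,\dots,y_T$, whose rewards are known. Placing weights $a$ on independent draws from $\bar\pi$ gives a policy on these responses with expected value $\sum_iw_i\Psi_a(\bar\pi_{r_i})$. The returned policy therefore has value at least

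$$
\sup_a\sum_iw_i\Psi_a(\bar\pi_{r_i})\ge\bar R[\bar\pi]-\gamma_0.
$$

Together with (3), this proves the second bound. Since $\gamma_0\le\gamma$, it also proves the first bound for $\beta=0$. ∎

## D Proofs for Section 5

### D.1 Proof of Lemma 5.1

Let $\hat y$ be the generated response. Append the query $\psi(y,\cdot)=\mathbf 1[y=\hat y]$, so that the oracle returns $\hat y$.

For nonempty $V\subseteq\mathcal Y$, run the algorithm with the same randomness against an oracle that maximizes only over $V$. On otherwise impossible transcripts, extend the algorithm arbitrarily within its query budget. Let $Q(V)$ be the set of responses returned. It depends only on the randomness and on the rows in $V$, and $|Q(V)|\le T+1$.

Let $H(V,y)$ be the probability that $y\in Q(V)$ when the rows in $V$ are i.i.d. from $P_0$. Then $\sum_{y\in V}H(V,y)\le T+1$.

Put $U=\mathcal Y\setminus S$. If $\hat y\in S$, let $y$ be the first member of $S$ returned in the actual run. All answers up to and including that one lie in $U\cup\{y\}$. The run restricted to this set therefore agrees with the actual run through that answer, and $y\in Q(U\cup\{y\})$.

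Condition on $U=V$ and fix $y\notin V$. The rows in $V\cup\{y\}$ are then i.i.d. from $P_0$. Indeed, only row $y$ depends on the labels, and averaging over the independent labels gives it law $P_0$. Moreover,

$$
\Pr(U=V)=\frac p{1-p}\Pr(U=V\cup\{y\}).
$$

Consequently,

$$
\begin{aligned}
\Pr(\hat y\in S)&\le\sum_y\sum_{V\not\ni y}\Pr(U=V)\,H(V\cup\{y\},y)\\
&=\frac p{1-p}\sum_{V'}\Pr(U=V')\sum_{y\in V'}H(V',y)\ \le\ \frac{p(T+1)}{1-p}.
\end{aligned}
$$

The two tables agree outside $S$, so $\mathcal R[\pi]\le\mathcal R^0[\pi]+G\pi(S)$ for every $\pi$. Since $\mathbb E\,\hat\pi(S)=\Pr(\hat y\in S)$, the lemma follows. ∎

### D.2 Proof of Theorem 5.2

Fix $\xi>0$. By continuity, there is a finitely supported $\nu$ with a splitting $\nu=\sum_jq_j\mu_j$ such that

$$
\sum_jq_j\Phi(\mu_j)\ge\Phi(\nu)+\gamma-\xi.
$$

Use this splitting for every reward. Choose $p$ so that $p/(1-p)=\beta/(G(T+1))$, and let $n\to\infty$ by appending rows.

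**The planted optimum.** Almost surely $|S|/n\to p$, and the $i$-th reward law of the uniform policy on $S$ tends to $\mu_{\theta_i}$. This policy has KL divergence $\log(n/|S|)$. Since $\mathcal R^*\ge0$, Fatou's lemma gives

$$
\liminf_n\mathbb E\,\mathcal R^*\ge\Phi(\nu)+\gamma-\xi-\beta\log(1/p). \tag{4}
$$

**The null optimum.** Let $B_n$ be the largest ratio of the empirical frequency of a null row to its probability under $P_0$. Because $P_0$ has finite support, $B_n\ge1$ is bounded and tends to one almost surely. Hence $\mathbb E\log B_n\to0$.

Fix a null table and a policy $\pi$. Choose $G$-Lipschitz functions $\phi_i$ with $\langle\phi_i,\nu\rangle=0$ and $\langle\phi_i,\pi_{r_i^0}\rangle=GW(\pi_{r_i^0},\nu)$. Assumption 2.1, the Gibbs variational principle, and Hoeffding's lemma give

$$
\begin{aligned}
\mathcal R^0[\pi]-\Phi(\nu)
&\le\mathbb E_{y\sim\pi}\Bigl[\frac1m\sum_i\phi_i(r_i^0(y))\Bigr]-\beta\,\mathrm{KL}[\pi\mid\pi_{\rm ref}]\\
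&\le\beta\log\Bigl[\frac1n\sum_y\exp\Bigl(\frac1{\beta m}\sum_i\phi_i(r_i^0(y))\Bigr)\Bigr]\\
&\le\beta\log B_n+\beta\sum_i\log\langle e^{\phi_i/(\beta m)},\nu\rangle\\
&\le\beta\log B_n+\frac{G^2}{8\beta m}.
\end{aligned}
$$

The last expression does not depend on $\pi$. By Lemma 5.1, uniformly over algorithms,

$$
\mathbb E\,\mathcal R[\hat\pi]\le\Phi(\nu)+\frac{G^2}{8\beta m}+\beta+o(1).
$$

Subtract this from (4) and use $1/p=1+G(T+1)/\beta$. The worst-case error is at least the average error over planted tables. Letting $\xi\to0$ completes the proof. ∎

### D.3 Proof of Theorem 5.3

We may assume $\epsilon\le1$. Set

$$
\xi=\epsilon/9,\qquad k=\lceil G^2/\xi^2\rceil,\qquad c=\frac{\xi^2}{3k},\qquad n=\lceil e^{2cs}\rceil,\qquad p=k/n.
$$

For large $s$ and $T\le e^{cs}$, we have $p<1$ and

$$
\log n\le\xi^2s/k,\qquad G(T+1)\frac p{1-p}\le\xi. \tag{5}
$$

Choose $\Lambda$ attaining $\gamma_0$ up to $\xi$. For large $m$, choose $\nu_1,\dots,\nu_m$ whose empirical distribution is within total variation $\xi$ of $\Lambda$. Put $v=\frac1m\sum_i\bar\Phi(\nu_i)$. Since $0\le\bar\Phi-\Psi_a\le1$,

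$$
\frac1m\sum_i\Psi_a(\nu_i)\le v-\gamma_0+2\xi\qquad\text{for every }a. \tag{6}
$$

For each $i$, use a splitting of $\nu_i$ with value at least $\bar\Phi(\nu_i)-\xi$.

**The planted optimum.** Chebyshev's inequality gives $\Pr(|S|<k/4)\le16/(9k)\le\xi$. Condition on a set $S$ with $|S|\ge k/4$. By Lemma A.2, the uniform policy on $S$ has expected value of $R$ at least $v-2\xi$. Its KL penalty is at most $\beta\log n\le\xi$. Since $\mathcal R^*\ge0$ and $v\le1$,

$$
\mathbb E\,\mathcal R^*\ge v-4\xi.
$$

**The null optimum.** By Lemma A.2, replacing any policy by the empirical distribution of $k$ draws from it loses at most $\xi$ of $R^0$ in expectation. Thus $\max_\pi R^0[\pi]$ is within $\xi$ of the maximum over the empirical policies of the $n^k$ tuples in $\mathcal Y^k$.

Fix a tuple, and let $a$ list the frequencies of its distinct entries. The value of its empirical policy is an average of $m$ independent variables in $[0,1]$, with means $\Psi_a(\nu_i)$. By Hoeffding's lemma, this average is sub-Gaussian with variance proxy $1/(4m)$. The sub-Gaussian maximal inequality, together with (5) and (6), gives

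$$
\mathbb E\max_\pi R^0[\pi]\le v-\gamma_0+3\xi+\sqrt{\frac{k\log n}{2m}}\le v-\gamma_0+4\xi.
$$

Since $\mathcal R^0\le R^0$, Lemma 5.1 gives $\mathbb E\,\mathcal R[\hat\pi]\le v-\gamma_0+5\xi$. The average error is therefore at least $\gamma_0-9\xi=\gamma_0-\epsilon$. ∎

### D.4 Proof of Theorem 5.6

Write $Z(\nu)=\int e^{\lambda\sigma}d\nu$, and let $\tilde\nu$ be the tilted law $e^{\lambda\sigma}\nu/Z(\nu)$.

**Two components suffice.** Consider a splitting whose components have values $b_j$ and normalizers $Z_j$. The mixture has value $b$ exactly when $\sum_jq_jZ_j(b_j-b)=0$. For fixed components and fixed $b$, this is one linear constraint on the simplex. Hence $\sum_jq_jb_j$ has a maximizer with at most two nonzero weights.

Take two components with $b_0\le b_1$. Put weight $q$ on the second, and let $\rho=Z_1/Z_0$. The gap is

$$
(b_1-b_0)\Bigl(q-\frac{q\rho}{1-q+q\rho}\Bigr).
$$

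It is non-positive when $\rho\ge1$. When $\rho<1$, it is maximized at $q=1/(1+\sqrt\rho)$, where it equals

$$
(b_1-b_0)\frac{1-\sqrt\rho}{1+\sqrt\rho}=(b_1-b_0)\tanh\Bigl(\frac14\log\frac{Z_0}{Z_1}\Bigr). \tag{7}
$$

**Extremal components.** If $\Phi_\tau(\nu)=b$, then $\tilde\nu$ has mean $b$ and $1/Z(\nu)=\int e^{-\lambda\sigma}d\tilde\nu$. Convexity gives

$$
e^{-\lambda b}\le1/Z(\nu)\le1-\kappa b.
$$

The left bound is attained by $\delta_b$, and the right bound by a law on $\{0,1\}$. For given $b_0,b_1$, the largest value of $\log(Z_0/Z_1)$ is therefore $g(b_1)-x$, where

$$
g(b)=\lambda b+\log(1-\kappa b),\qquad x=\lambda(b_1-b_0).
$$

The function $g$ is strictly concave and vanishes at $0$ and $1$. Its maximum is $h>0$, attained at $b^*=1/\kappa-1/\lambda$. Every $x\in[0,h]$ is feasible with $b_1=b^*$, because $h\le\lambda b^*$. Substituting into (7) proves $\gamma=\gamma(\tau)>0$.

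**Equality of the gaps.** We have $\Psi_a(\nu)=\int\sigma f(\sigma)\,d\tilde\nu$, where

$$
f(\sigma)=Z(\nu)\sum_j\mathbb E\,\frac{a_j}{a_je^{\lambda\sigma}+\sum_{l\ne j}a_le^{\lambda\sigma_l}}.
$$

For equal weights, this is the density formula of Verdun et al. (2025, Lemma 1). The function $f$ is non-increasing and $\int f\,d\tilde\nu=1$. Its covariance with $\sigma$ under $\tilde\nu$ is thus non-positive, so $\Psi_a\le\Phi_\tau$. Concentrating $\Lambda$ on a law that attains $\gamma$ gives $\gamma_0\ge\gamma$.

**Asymptotics.** As $\lambda\to\infty$, we have $h=\lambda-\log\lambda+O(1)$. With $z=h-x$,

$$
h-x\tanh(z/4)=z+\frac{2(h-z)}{1+e^{z/2}}.
$$

At $z=2\log h$, this is at most $2\log h+2$. For larger $z$, it is at least $2\log h$. For smaller $z$ and large $h$, it is at least $z+\frac h2e^{-z/2}\ge2\log h-O(1)$. Hence

$$
\gamma(\tau)=\tau\bigl(h-2\log h+O(1)\bigr)=1-3\tau\log(1/\tau)+O(\tau).\qquad∎
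$$

### D.5 Proof of Theorem 5.7

**The case $N\le2$.** For $N=1$, the functional is linear. For $N=2$, it is quadratic with kernel

$$
\frac{x+y}2+\frac{x-y}2\tanh\frac{\lambda(x-y)}2.
$$

Let $c_0,c_1,\dots$ be the positive zeros of the cosine. The partial fraction expansion of $\tanh$ gives

$$
z\tanh z=\sum_k\frac{2z^2}{z^2+c_k^2}=2\sum_k\int_0^\infty(1-\cos tz)\,c_ke^{-c_kt}\,dt.
$$

For any finite signed measure $\mu$ of total mass zero,

$$
\iint\bigl(1-\cos t(x-y)\bigr)\,d\mu(x)\,d\mu(y)=-\Bigl|\int e^{\mathrm itx}d\mu(x)\Bigr|^2\le0.
$$

Thus $\Phi_{2,\tau}$ has non-positive second derivative along every segment, and it is concave.

**The case $N\ge3$.** Suppose that $\Phi_{N,\tau}$ is concave. Let $\mu$ be a nonzero, finitely supported signed measure on $[0,1]$ with mass zero. Take the second derivative of $\Phi_{N,\tau}$ in direction $\mu$ at $(1-\xi)\delta_0+\xi\,\mathrm{Unif}(\operatorname{supp}\mu)$, and let $\xi\to0$. This gives

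$$
\iint K(e^{\lambda x},e^{\lambda y})\,d\mu(x)\,d\mu(y)\le0,
\qquad
K(u,v)=\frac{u\log u+v\log v}{N-2+u+v}.
$$

So the quadratic form of $K$ is non-positive on finitely supported measures of mass zero on $[1,e^\lambda]$. We use analyticity to carry this property outside that interval.

The kernel $K$ is holomorphic on $\{\Re u>0,\ \Re v>0\}$. Its Taylor series $\sum_{i,j\ge0}c_{ij}(u-1)^i(v-1)^j$, and the series of each of its derivatives, therefore converge absolutely for $|u-1|,|v-1|<1$.

Forward differences at $1$ of orders $1,\dots,d$ are measures of mass zero. For small spacing they are supported in $[1,e^\lambda]$. Taking linear combinations of the normalized differences and letting the spacing tend to zero gives

$$
\sum_{i,j=1}^dc_{ij}z_iz_j\le0\qquad\text{for all }d\text{ and all }z\in\mathbb R^d.
$$

For $u\in(0,1)$, take $z_i=i(u-1)^{i-1}$ and let $d\to\infty$. We obtain $(\partial_1\partial_2K)(u,u)\le0$. However, since $N\ge3$,

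$$
(\partial_1\partial_2K)(u,u)=-\frac{2(1+\log u)}{(N-2+2u)^2}+\frac{4u\log u}{(N-2+2u)^3}\longrightarrow+\infty
\quad\text{as }u\to0.
$$

This contradiction shows that $\Phi_{N,\tau}$ is not concave.

**The gaps.** A softmax average strictly exceeds the plain average unless all its entries agree. Thus $\Phi_{N,\tau}>\ell$ at the uniform law on $\{0,1\}$, and Proposition 3.1 gives $\gamma_0>0$ for $N\ge3$.

Finally, $\Phi_{N,\tau}$ is the functional $\Psi_a$ of $\Phi_\tau$ with $N$ equal weights. By (1), it converges uniformly to $\Phi_\tau$. Both gaps are 2-Lipschitz functions of $\Phi$ in the uniform norm, so they converge to $\gamma(\tau)$. ∎

### D.6 Lipschitz Bounds and the Other Examples

The first variation of $\Phi_\tau$ at $\nu$ is $e^{\lambda\sigma}(\sigma-\Phi_\tau(\nu))/Z(\nu)$ (Takakura et al., 2026, Proposition 4.3). Since $Z(\nu)\ge1$, this is $(1+\lambda)e^\lambda$-Lipschitz in $\sigma$. Integrating along a segment gives Assumption 2.1 with $G=(1+\lambda)e^\lambda$.

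Each other example is the expectation of a Lipschitz function of finitely many independent draws. Coupling the draws gives Assumption 2.1.

BoN has value $1-\int_0^1\nu([0,t])^Ndt$. This is concave, as Takakura et al. showed.

Worst-of-$N$ has value $\int_0^1\nu((t,1])^Ndt\le\ell(\nu)$, so $\gamma_0=0$. Splitting finitely supported laws into atoms and using continuity gives $\bar\Phi=\ell$. Hence $\gamma=\max_x(x-x^N)$, attained by a law on $\{0,1\}$.

For majority of three, the concave envelope of $3x^2-2x^3$ is $9x/8$ on $[0,3/4]$ and agrees with the function elsewhere. The largest difference is $1/8$, at $x=1/4$. This bounds $\gamma$ from above, and the splitting in Section 3.1 attains the bound.

### D.7 Proof of Proposition 5.8

Let $\mathcal Y=\{0,b_0,1\}$ and $r(y)=y$. Put $C=(1-b_0)e^{\lambda(1-b_0)}$ and $\xi=\epsilon/3$, and take

$$
\pi_{\rm ref}\propto\bigl(e^{-2\xi/\beta},\ 1,\ e^{-(C+2\xi)/\beta}\bigr).
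$$

With step size $\eta_t$, the exact non-linear GRPO update maximizes

$$
\mathbb E_{y\sim\pi}\bigl[dR[\pi_t](y)\bigr]-\beta\,\mathrm{KL}[\pi\mid\pi_{\rm ref}]-\eta_t^{-1}\mathrm{KL}[\pi\mid\pi_t],
$$

where $dR$ is the first variation. Let $L_t(y)=\beta\log(\pi_t(y)/\pi_t(b_0))$ and $\omega_t=\eta_t\beta/(1+\eta_t\beta)\in(0,1)$. The optimality condition reads

$$
L_{t+1}(y)=(1-\omega_t)L_t(y)+\omega_t\bigl[L_0(y)+dR[\pi_t](y)-dR[\pi_t](b_0)\bigr].
$$

At $\delta_{b_0}$, the first variation is $(y-b_0)e^{\lambda(y-b_0)}$. It is negative at $0$, zero at $b_0$, and equal to $C$ at $1$. By continuity, the bracket is at most $-\xi$ for $y\in\{0,1\}$ throughout a neighborhood of $\delta_{b_0}$ that does not depend on $\beta$.

For small $\beta$, the inequalities $L_t(0),L_t(1)\le-\xi$ place $\pi_t$ in this neighborhood. They hold at $t=0$, so they hold for all $t$ by induction. Thus $\mathcal R[\pi_t]\le b_0+o(1)$ as $\beta\to0$, uniformly in $t$ and in the step sizes.

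Compare with the policy that puts mass $q$ on $1$ and $1-q$ on $0$, where $qe^\lambda/(1-q)=b_1/(1-b_1)$. It has $R=b_1$, and its KL penalty is at most

$$
2\xi+qC+\beta\log3\ \le\ 2\xi+\frac{b_1(1-b_0)}{1-b_1}e^{-\lambda b_0}+\beta\log3.
$$

The claim follows for sufficiently small $\beta$. ∎
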